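\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A Short Proof of the Weak Simplex Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among all codebooks of $n+1$ equiprobable codewords in the unit ball of $\R^n$, the inscribed regular simplices are exactly those that minimize the decoding error probability in white Gaussian noise, at every positive noise level. We give a short proof of this recently established statement, known as the Weak Simplex Conjecture. The proof removes the faces of a polyhedron one at a time and adjusts an exponential weight at each step. It rests on an elementary inequality for log-concave functions of one variable, and the only external result it needs is Pr\'ekopa's theorem on marginals.
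\end{abstract}

\section{Introduction}

The question of how best to place $n+1$ signals of limited energy for transmission over a Gaussian channel goes back to a remark of Shannon recorded by Rice~\cite{Rice}. The Weak Simplex Conjecture (WSC) answers it with the regular simplex. Balakrishnan~\cite{Balakrishnan} expressed the probability of correct decoding as an exponential moment of a Gaussian maximum and obtained partial results. The geometric argument of Landau and Slepian~\cite{Landau} covers $n=3$. Steiner~\cite{Steiner} showed that the claim becomes false if only the average energy is constrained.

In 2023, Pastore~\cite{Pastore} proposed a proof based on optimizing codewords and decision regions jointly; see~\cite[App.~D]{Mulgund1} for an account of unresolved steps in it. In 2026, Mulgund~\cite{Mulgund1} proved the WSC by comparing a Gaussian maximum with a maximum of independent variables. The equality case was settled there and, independently, by Su \emph{et al.}~\cite{Su}. Mulgund's proof has two substantial parts. One is a product inequality for centered log-concave functions, derived either from a forward--reverse Brascamp--Lieb theorem~\cite{MNT} or from a symmetric correlation inequality, repeated self-convolution and the central limit theorem. The other is a variational problem that centers $n+1$ coupled factors simultaneously. Two later proofs pass through stronger theorems, which we do not recover here. Both analyze the optimality conditions of an extremal configuration, combined with an induction in~\cite{Mulgund2} and with the Borell--Brascamp--Lieb inequality in~\cite{Jin}.

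The proof below needs neither the product inequality nor the variational problem, and it makes no use of optimality conditions. From~\cite{Mulgund1} we keep the reduction to inequality~\eqref{eq:target} and the idea of weighting a half-line by an exponential, with the parameters~\eqref{eq:parameters}. We then treat one constraint at a time, as in the inequality of Khatri and \v{S}id\'ak for symmetric slabs~\cite{Khatri,Sidak}. The reduction to one dimension by log-concavity follows a proof of that inequality attributed to Giannopoulos by Szarek and Werner~\cite{Szarek}, who also treat nonsymmetric slabs. Exponential tilts have recently been used in place of centering assumptions in~\cite{Tilted,AlGhattas}. In particular, \cite{Tilted} obtains a tilted Gaussian correlation inequality for general log-concave functions by entropic methods, and our Lemma~\ref{lem:step} is a half-space inequality of that kind. Our contribution is to show that the half-space case has a direct proof of a few lines, and that it alone yields the WSC together with uniqueness.

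We first describe the argument for four codewords and then give the details for all $n$.

\section{Proof sketch}

Take unit vectors $\bm{w}_1,\dotsc,\bm{w}_4\in\R^3$ and lift them to the unit vectors $\bm{v}_i=(\tfrac{\sqrt3}{2}\bm{w}_i,\tfrac12)\in\R^4$. This turns a regular tetrahedron into an orthonormal basis. The probability of correct decoding is proportional to an exponential moment of $M=\max_i\langle\bm{v}_i,\bm{z}\rangle$, where $\bm{z}$ is standard Gaussian. It therefore suffices to show that $\mathsf{P}\{M\le c\}$ is never below its value $\Phi(c)^4$ for an orthonormal basis, where $\Phi$ is the standard normal distribution function.

The event $\{M\le c\}$ is an intersection of four half-spaces. We would like to remove them in turn at the cost of a factor $\Phi(c)$ each, but half-spaces can be negatively correlated. The remedy is to weight the Gaussian measure by $e^{\langle\bm{p},\bm{x}\rangle}$ and to let $\bm{p}$ \emph{change} with each removal. For a suitable $\alpha>0$, a half-space with threshold $c+\alpha$ can then be removed at the cost of a factor $e^{\alpha^2/2}\Phi(c)$. We need not keep track of $\bm{p}$: once all four half-spaces are gone, the weight integrates to at least one. So for every initial $\bm{p}$, the weighted measure of $\{M\le c+\alpha\}$ is at least $e^{2\alpha^2}\Phi(c)^4$.

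Now start from $\bm{p}=(0,0,0,2\alpha)$. This weight shifts each $\langle\bm{v}_i,\bm{z}\rangle$ by $\alpha$, so the weighted measure equals $e^{2\alpha^2}\mathsf{P}\{M\le c\}$. The exponential factors cancel, which leaves the desired bound.

\section{Formal proof}

Let $\gamma$ and $g$ denote the standard Gaussian measure and density on the Euclidean space at hand, and let $\varphi=\Phi'$. Fix $n\ge1$ and $\sigma>0$, and put
\[
m=n+1,\qquad \mu=\frac1\sigma\sqrt{\frac mn}.
\]
A codeword is drawn uniformly from $\cW=(\bm{w}_1,\dotsc,\bm{w}_m)$ and observed in independent $\mathcal{N}(\bm{0},\sigma^2\mathbf{I}_n)$ noise. Let $Q(\cW)$ be the probability that an optimal (maximum-likelihood) decoder recovers its index.

\begin{theorem}\label{thm:main}
If $\bm{w}_1,\dotsc,\bm{w}_{n+1}\in\R^n$ have norm at most one, then
\begin{equation}\label{eq:main}
Q(\cW)\le\int_\R\Phi(c)^n\varphi(c-\mu)\dd c.
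\end{equation}
Equality holds if and only if $\cW$ is a regular simplex inscribed in the unit sphere, that is, $\lVert\bm{w}_i\rVert=1$ and $\langle\bm{w}_i,\bm{w}_j\rangle=-1/n$ for all $i\ne j$.
\end{theorem}

A function $F\ge0$ is \emph{log-concave} if $F(\lambda\bm{x}+(1-\lambda)\bm{y})\ge F(\bm{x})^\lambda F(\bm{y})^{1-\lambda}$ for all $\bm{x},\bm{y}$ and $0<\lambda<1$. We will use Pr\'ekopa's theorem~\cite{Prekopa} in the following form: if $F$ is log-concave on $\R\times\R^k$ and $h(t)=\int F(t,\bm{y})\dd\bm{y}$ is finite for all $t$, then $h$ is log-concave.

\subsection{Geometry of the lifted codebook}\label{sec:lift}

Let $\bm{e}_1,\dotsc,\bm{e}_m$ be the canonical basis of $\R^m$. In $\R^d=\R^n\times\R^m\times\R$, define $\bm{b}=(\bm{0},\bm{0},\sqrt m)$ and
\[
\bm{v}_i=\sqrt{\frac nm}\Bigl(\bm{w}_i,\ \sqrt{1-\lVert\bm{w}_i\rVert^2}\,\bm{e}_i,\ \frac1{\sqrt n}\Bigr).
\]
These vectors satisfy
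\begin{equation}\label{eq:lift}
\lVert\bm{v}_i\rVert=1,\qquad\langle\bm{v}_i,\bm{b}\rangle=1,\qquad\lVert\bm{b}\rVert^2=m.
\end{equation}
For $i\ne j$ we have $\langle\bm{v}_i,\bm{v}_j\rangle=(n\langle\bm{w}_i,\bm{w}_j\rangle+1)/m$. If all these products vanish, then $0\le\lVert\sum_i\bm{w}_i\rVert^2=\sum_i\lVert\bm{w}_i\rVert^2-m$, so every codeword has unit norm. Hence the $\bm{v}_i$ are orthonormal exactly when $\cW$ is an inscribed regular simplex.

Suppose that the decoder observes $\mu\bm{v}_i+\bm{z}$, with $\bm{z}$ standard Gaussian in $\R^d$. The first $n$ coordinates reproduce the original channel, scaled by $1/\sigma$. The other coordinates can only help, and they carry no information when all codewords have unit norm. With $M=\max_i\langle\bm{v}_i,\bm{z}\rangle$, this gives
\begin{align}
Q(\cW)&\le\frac1m\int_{\R^d}\max_i g(\bm{x}-\mu\bm{v}_i)\dd\bm{x}
=\frac{e^{-\mu^2/2}}{m}\,\mathsf{E}\bigl[e^{\mu M}\bigr]\notag\\
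&=\frac{e^{-\mu^2/2}}{m}\int_\R\mu e^{\mu c}\,\mathsf{P}\{M>c\}\dd c,\label{eq:moment}
\end{align}
with equality for unit-norm codewords.

For an inscribed regular simplex, $M$ has distribution function $\Phi^m$ and density $m\Phi^n\varphi$, so~\eqref{eq:moment} gives equality in~\eqref{eq:main}. Theorem~\ref{thm:main} thus follows once we show that
\begin{equation}\label{eq:target}
\mathsf{P}\{M\le c\}>\Phi(c)^m\qquad\text{for all }c\in\R
\end{equation}
whenever the $\bm{v}_i$ are \emph{not} orthonormal.

\subsection{The tilting approach}

\begin{definition}
The \emph{tilted measure} of a measurable set $\cK\subset\R^d$, with tilt $\bm{p}\in\R^d$, is
\[
L(\cK,\bm{p})=\int_{\cK}e^{\langle\bm{p},\bm{x}\rangle}\dd\gamma(\bm{x}).
\]
\end{definition}
Completing the square shows that
\begin{equation}\label{eq:shift}
L(\cK,\bm{p})=e^{\lVert\bm{p}\rVert^2/2}\,\mathsf{P}\{\bm{z}+\bm{p}\in\cK\}.
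\end{equation}
From now on, fix $c\in\R$ and set
\begin{equation}\label{eq:parameters}
\alpha=\frac{\varphi(c)}{\Phi(c)},\qquad s=c+\alpha,\qquad\theta=e^{\alpha^2/2}\Phi(c).
\end{equation}
Here $s>0$, because $s\Phi(c)=\int_{-\infty}^c(c-t)\dd\gamma(t)$. Moreover, for every real $a$,
\begin{equation}\label{eq:theta}
\int_{-\infty}^se^{at}\dd\gamma(t)=e^{a^2/2}\Phi(s-a)\ge\theta.
\end{equation}
Indeed, the integral is convex in $a$, and at $a=\alpha$ it has value $\theta$ and derivative $e^{\alpha^2/2}(\alpha\Phi(c)-\varphi(c))=0$.

\subsection{An inequality on the real line}

The central step shows that truncation at $s$ can be traded for a tilt.

\begin{lemma}\label{lem:line}
Let $h\colon\R\to[0,\infty)$ be log-concave and positive near $0$. Then there is an $a\ge0$ such that
\begin{equation}\label{eq:line}
\int_{-\infty}^sh\dd\gamma\ge\theta\int_\R h(t)e^{-at}\dd\gamma(t),
\end{equation}
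with strict inequality unless $h(t)e^{-at}$ is almost everywhere (a.e.) equal to a positive constant.
\end{lemma}

\begin{IEEEproof}
A supporting line of $\log h$ at $0$ bounds $h$ by an exponential function, so all integrals below are finite. For $a\ge0$, put
\[
u(t)=h(t)e^{-at},\qquad\bar u=\frac1{\Phi(s)}\int_{-\infty}^su\dd\gamma>0.
\]
The quantity $e^{as}\bar u=\Phi(s)^{-1}\int_{-\infty}^sh(t)e^{a(s-t)}\dd\gamma(t)$ is continuous in $a$ and tends to infinity with $a$, whereas $e^{as}u(s)=h(s)$ is constant. We may therefore fix the \emph{least} $a\ge0$ for which $\bar u\ge u(s)$. Then $a=0$ or $\bar u=u(s)$. We examine the two sides of $s$ separately.

\emph{To the left of $s$}, we claim that
\begin{equation}\label{eq:left}
\int_{-\infty}^s\bigl(u(t)-\bar u\bigr)e^{at}\dd\gamma(t)\ge0.
\end{equation}
By definition, $\int_{-\infty}^s(u-\bar u)\dd\gamma=0$, which settles the case $a=0$. Otherwise $u(s)=\bar u$, so by log-concavity the set $\{t\le s\colon u(t)\ge\bar u\}$ is an interval with right endpoint $s$. Let $\kappa$ be the infimum of $e^{at}$ on this interval. Then $(u(t)-\bar u)(e^{at}-\kappa)\ge0$ for all $t\le s$, and integrating yields~\eqref{eq:left}.

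\emph{To the right of $s$}, we have $u\le\bar u$. To see this, pick $r<s$ with $u(r)\ge\bar u$, which is possible since $\bar u$ is an average. If $u(t)>\bar u$ for some $t>s$, log-concavity on $[r,t]$ would give $u(s)>\bar u$, contrary to the choice of $a$. It follows that
\begin{equation}\label{eq:right}
\int_\R u\dd\gamma\le\bar u.
\end{equation}

Applying~\eqref{eq:left}, \eqref{eq:theta} and~\eqref{eq:right} in this order, we obtain
\[
\int_{-\infty}^sh\dd\gamma\ge\bar u\int_{-\infty}^se^{at}\dd\gamma(t)\ge\theta\bar u\ge\theta\int_\R u\dd\gamma,
\]
which is~\eqref{eq:line}. Equality requires $u=\bar u$ a.e.\ on $(s,\infty)$. Log-concavity then forces $u\le\bar u$ on $(-\infty,s]$, where the average of $u$ is $\bar u$. Hence $u=\bar u$ a.e.\ on $\R$.
\end{IEEEproof}

\subsection{Removal of one half-space}

Slicing carries Lemma~\ref{lem:line} over to $\R^d$.

\begin{lemma}\label{lem:step}
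Let $\cK\subset\R^d$ be a closed convex set with the origin in its interior, and let $\cH=\{\bm{x}\colon\langle\bm{v},\bm{x}\rangle\le s\}$ with $\lVert\bm{v}\rVert=1$. For every $\bm{p}\in\R^d$ there is a $\bm{p}'\in\R^d$ such that
\begin{equation}\label{eq:step}
L(\cK\cap\cH,\bm{p})\ge\theta\,L(\cK,\bm{p}'),
\end{equation}
with strict inequality if $\cK=\{\bm{x}\colon\langle\bm{v}',\bm{x}\rangle\le s\}$ and $\langle\bm{v},\bm{v}'\rangle\ne0$.
\end{lemma}

\begin{IEEEproof}
Write $\bm{x}=t\bm{v}+\bm{y}$ with $\bm{y}\perp\bm{v}$, and put $h(t)=e^{t\langle\bm{p},\bm{v}\rangle}f(t)$, where
\[
f(t)=\int_{\bm{v}^\perp}\mathbf{1}\{t\bm{v}+\bm{y}\in\cK\}\,e^{\langle\bm{p},\bm{y}\rangle}\dd\gamma(\bm{y}).
\]
The function $f$ is bounded, positive near $0$, and log-concave by Pr\'ekopa's theorem. Lemma~\ref{lem:line} thus applies to $h$. By Fubini's theorem, its conclusion~\eqref{eq:line} is exactly~\eqref{eq:step} with $\bm{p}'=\bm{p}-a\bm{v}$.

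If equality holds, then $f(t)=Ce^{\beta t}$ a.e.\ for some $C>0$ and $\beta\in\R$, and $\beta=0$ because $f$ is bounded. This is impossible when $\cK$ is the half-space in the statement, since then $f(t)\to0$ as $t\langle\bm{v},\bm{v}'\rangle\to+\infty$.
\end{IEEEproof}

\subsection{Putting the pieces together: removing all half-spaces}

Suppose that the $\bm{v}_i$ are not orthonormal, and relabel them so that $\langle\bm{v}_1,\bm{v}_2\rangle\ne0$. Let $\cK_0=\R^d$ and
\[
\cK_j=\{\bm{x}\colon\langle\bm{v}_i,\bm{x}\rangle\le s\ \text{ for }i=1,\dotsc,j\},\quad 1\le j\le m.
\]
Since $s>0$, each of these convex sets has the origin in its interior. Starting from $\bm{p}_m=\alpha\bm{b}$, Lemma~\ref{lem:step} provides tilts $\bm{p}_{m-1},\dotsc,\bm{p}_0$ with
\[
L(\cK_j,\bm{p}_j)\ge\theta\,L(\cK_{j-1},\bm{p}_{j-1}),\qquad j=m,\dotsc,1,
\]
and the inequality for $j=2$ is strict. As $L(\cK_0,\bm{p}_0)=e^{\lVert\bm{p}_0\rVert^2/2}\ge1$, we get
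\[
L(\cK_m,\alpha\bm{b})>\theta^m=e^{m\alpha^2/2}\,\Phi(c)^m.
\]
On the other hand, \eqref{eq:lift} and~\eqref{eq:shift} give
\[
L(\cK_m,\alpha\bm{b})=e^{m\alpha^2/2}\,\mathsf{P}\{M+\alpha\le s\}.
\]
Since $s-\alpha=c$, these two displays prove~\eqref{eq:target}, and with it Theorem~\ref{thm:main}.\hfill$\blacksquare$

\end{document}
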